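\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\la}{\lambda}
\allowdisplaybreaks

\begin{document}
\title{On the existence of the independent cooperative equilibrium in a simplified model of \textit{baccara banque}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \textit{baccara banque} two Players, with stakes in the ratio $\theta:1-\theta$, oppose one Banker. Assume that cards are dealt with replacement, that decisions depend on hand totals rather than compositions, and that Player~2 ignores Player~1's hand. Ethier and Lee found that, for $\theta\in(0,1/2]$, the game between Banker and the coalition of independently randomizing Players has a value on one interval and at two isolated points, and nowhere else. They solved two optimization problems, on 110 and 131 intervals of $\theta$, and compared the answers. We prove this criterion in both directions, by arithmetic that can be checked by hand, without solving either problem in general. We also recover their Nash equilibrium for $5772/33847\le\theta\le1/2$. We do not rederive their complete tables of solutions.
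\end{abstract}

\section{Introduction}

\textit{Baccara banque} is played by Player~1, Player~2, and Banker. Each receives two cards face down. Aces count 1, tens and court cards count 0, other cards count their face value, and totals are taken modulo 10. A two-card total of 8 or 9 is a \textit{natural}, and a Banker natural ends play. Otherwise each Player draws a third card, face up, on 0--4, stands on 6--9, and has a free choice on 5. Banker sees each Player's third card, or that he stood, or that he has a natural, and then decides whether to draw. Each Player's stake is settled against Banker at even odds, the higher total winning.

We use the simplified model of Ethier and Lee (2014). Cards are dealt with replacement, decisions depend on totals rather than compositions, and Player~2 ignores Player~1's hand. Thus Player~$i$ chooses only his probability $p_i$ of drawing on 5. The stakes are $\theta$ and $1-\theta$, and by symmetry we take $0<\theta\le1/2$.

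Suppose that the Players pool their gains but randomize independently. A saddle point of this two-sided game is an \textit{independent cooperative equilibrium}. It was the solution favored by Downton and Lockwood (1976), and the setting is that of the team games of von Stengel and Koller (1997). If the Players may correlate their choices, a saddle point always exists, the \textit{correlated cooperative equilibrium}. Ethier and Lee discovered that the independent one need not exist, and determined when it does.

\begin{theorem}[Ethier and Lee]\label{main}
In the simplified model with $0<\theta\le1/2$, an independent cooperative equilibrium exists (equivalently, some optimal correlated strategy of the Players is a product) if and only if
$$
\frac{9588}{37663}\le\theta\le\frac{55716}{128711},\qquad\text{or}\qquad\theta=\frac{5621}{33696},
$$
or $\theta\approx0.215651$ is the larger root of $8414116560\,\theta^2-1952936938\,\theta+29851341$.
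\end{theorem}

(They state the open interval; its endpoints are included by continuity.) Theirs is the only earlier derivation that we know. It finds the upper value from the triple intersections of up to 73 planes, continued through 110 intervals of $\theta$. It finds the lower value by a nonconcave maximization, continued through 131 intervals whose endpoints are roots of polynomials of degree up to 13. The criterion is then read from the difference of the two values.

We compute neither value. Banker's payoff is bilinear in the Players' strategies, so at an interior saddle point its three nonconstant coefficients vanish. To exclude a saddle point it suffices to find one linear combination of these coefficients that cannot vanish. In suitable coordinates the coefficients are short sums of entries of one small table. The proof still has cases and numerical estimates, but all are given below, and the only nonlinear equation to be solved is one quadratic.

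Ethier and Lee also tabulate the two cooperative solutions and a Nash equilibrium for every $\theta$. We prove Theorem~\ref{main} in full, but of those tables we recover only the parts with $p_1=p_2=9/11$ (Proposition~\ref{center}) and the two isolated equilibria. We give no new proof of the remaining formulas, of the counts of discontinuities, or of the monotonicity of the values.

The probability $9/11$ comes from the solution of \textit{baccara chemin de fer} by Kemeny and Snell (1957). Treating Banker's information sets one at a time goes back to them and to Foster (1964); see also Ethier and G\'amez (2013). The sum of two conditional expectations in \eqref{G} was used by Downton and Lockwood. The tables of Ethier and Lee guided our choice of reference strategies and served as a check on the arithmetic, but no step of the proof relies on them.

\section{Reduction of the payoffs}

Put
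$$
\la:=\frac{\theta}{1-\theta},\qquad x:=89+16p_1,\qquad y:=89+16p_2,\qquad z:=\frac{1123}{11}\approx102.09.
$$
Then $x,y\in[89,105]$, and $z$ corresponds to $9/11$. A Player shows Banker a \textit{signal} $k$: a card $0,\dots,9$, or $S$ (stand), or $N$ (natural). Let $\sigma_0=4$, $\sigma_1=\dots=\sigma_9=1$, $\sigma_S=-13$, and $\sigma_N=0$, so that $\sum_k\sigma_k=0$. Player~1 shows $k$ with probability $m_k(x)/13^3$, where
$$
m_k(x)=\sigma_kx\ \text{ for a card }k,\qquad m_S(x)=13(137-x),\qquad m_N(x)=416.
$$

If Banker has $j$ and a Player's final total is $t$, drawing rather than standing gains Banker $h_j(t)/13$ per unit stake, where
$$
h_j(t):=9-2t+10\sgn(t-j),\qquad t=0,\dots,9.
$$
Arguments of $h_j$ are read modulo 10. Let $e_{kj}(x)$ be the conditional mean of $h_j$ given the signal $k$, with $e_{Nj}=0$. A two-card total $i$ has probability $n_i/169$, where $n_0=25$ and the other $n_i$ are 16. Hence
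$$
m_k(x)e_{kj}(x)=\sigma_k(\omega_{kj}+\eta_{kj}x).
$$
Here $\eta_{kj}=h_j(5+k)$ and $\omega_{kj}=\sum_{i=0}^4n_ih_j(i+k)-89\eta_{kj}$ for a card $k$, while $\eta_{Sj}=h_j(5)$ and $\omega_{Sj}=-105h_j(5)-16h_j(6)-16h_j(7)$. See Table~\ref{data}. Explicitly, $e_{kj}(x)=\eta_{kj}+\omega_{kj}/x$ for a card, and
$$
e_{S3}=e_{S4}=9-\frac{96}{137-x},\qquad e_{S5}=-1+\frac{224}{137-x},\qquad e_{S6}=\frac{11(x-z)}{137-x}.
$$
These functions are monotone, so their bounds on an interval are checked at its endpoints.

\begin{table}[htb]
\caption{\label{data}The data of the game.}
\begin{center}\scriptsize\tabcolsep=1.1mm
\begin{tabular}{cc|rrrrrrrrrrr}
\hline
&$j\backslash k$&0&1&2&3&4&5&6&7&8&9&$S$\\\hline
&3&9&7&5&3&1&$-1$&$-3$&$-5$&3&11&9\\
$\eta_{kj}$&4&9&7&5&3&1&$-1$&$-3$&$-5$&$-7$&1&9\\
&5&$-1$&7&5&3&1&$-1$&$-3$&$-5$&$-7$&$-9$&$-1$\\
&6&$-11$&$-3$&5&3&1&$-1$&$-3$&$-5$&$-7$&$-9$&$-11$\\\hline
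&3&$-730$&$-410$&$-90$&320&570&570&570&570&$-320$&$-1050$&$-1137$\\
$\omega_{kj}$&4&$-1050$&$-730$&$-410$&$-90$&320&570&570&570&570&$-320$&$-1137$\\
&5&$-320$&$-1050$&$-730$&$-410$&$-90$&320&570&570&570&570&$-87$\\
&6&570&$-320$&$-1050$&$-730$&$-410$&$-90$&320&570&570&570&1123\\\hline
&3&2077&3351&4625&6889&7393&5147&2901&655&$-151$&803&28075/4\\
$1123e_{kj}(z)$&4&$-1443$&$-169$&1105&2379&4643&5147&2901&655&$-1591$&$-2397$&28075/4\\
&5&$-4643$&$-3689$&$-2415$&$-1141$&133&2397&2901&655&$-1591$&$-3837$&72995/12\\
&6&$-6083$&$-6889$&$-5935$&$-4661$&$-3387$&$-2113$&151&655&$-1591$&$-3837$&0\\\hline
\end{tabular}
\end{center}
\end{table}

The number $h_j(t)+2j$ depends only on $t-j$ modulo 10. For cards we have $e_{k3}>-2$ and $e_{k6}<2$, so $e_{kj}>0$ for $j\le2$ and $e_{k7}<0$. The same signs hold for $k=S$. By dominance, Banker draws on 0--2 and stands on 7. His strategy is then the array $r=(r_{klj})$ of probabilities of drawing on $j\in\{3,4,5,6\}$ after signals $k$ from Player~1 and $l$ from Player~2.

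\begin{lemma}\label{payoff}
Let $\kappa:=2069/16$. Up to a positive factor and an additive constant, Banker's expected gain is
\begin{equation}\label{G}
G(x,y;r)=13^3\kappa(\la x+y)+\sum_{k,l,j}r_{klj}\,m_k(x)m_l(y)\,[\la e_{kj}(x)+e_{lj}(y)].
\end{equation}
\end{lemma}

\begin{proof}
Multiply the gain by $13^9/[16(1-\theta)]$. The sum in \eqref{G} is the effect of drawing on 3--6. If Banker draws on 0--2 only, his gain per unit of Player~1's stake is affine in $x$, with slope
$$
-13^{-5}\sum_{j=0}^7n_jh_5(j)+13^{-6}\sum_{j=0}^2n_j\sum_k\sigma_k\eta_{kj}=\frac{13\cdot233-960}{13^6}=\frac{2069}{13^6}.
$$
The same holds for Player~2.
\end{proof}

Write $G=\text{const}+Ax+By+Cxy$, where the coefficients depend on $r$ and $\la$. Differentiating \eqref{G} gives the identities in $w$
\begin{align}
A+wC&=\sum_lm_l(w)\Big[\la\kappa+\sum_{k,j}\sigma_kr_{klj}\big(\la\eta_{kj}+e_{lj}(w)\big)\Big],\label{A}\\
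B+wC&=\sum_km_k(w)\Big[\kappa+\sum_{l,j}\sigma_lr_{klj}\big(\la e_{kj}(w)+\eta_{lj}\big)\Big].\label{B}
\end{align}

We say that Banker \textit{must draw}, \textit{must stand}, or is \textit{indifferent} at $(k,l,j)$ according as the bracket in \eqref{G} is positive, negative, or zero. These conditions describe his best responses. \textit{Column} $(l,j)$ consists of the sets $(k,l,j)$ as $k$ varies. We write $+klj$ for a change from standing to drawing at $(k,l,j)$, and $-klj$ for the reverse change. A change may be made with any probability. Finally, $\rho:=r_{SS6}$.

\section{Saddle points}

A saddle point is a triple $(x,y,r)$ such that $r$ maximizes $G(x,y;\cdot)$ and $(x,y)$ minimizes $G(\cdot,\cdot;r)$. By compactness, one exists if and only if the lower and upper values agree, and then $(x,y)$ minimizes $G^*:=\max_rG$. Against a fixed $r$ the Players have a pure best response, so by the minimax theorem their upper value is the value of the correlated game. This gives the equivalence stated in Theorem~\ref{main}, which is Proposition~1 of Ethier and Lee.

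\begin{lemma}\label{flat}
A best response with $A=B=C=0$ gives a saddle point. Conversely, let $(x,y,r)$ be a saddle point with $89<y<105$. If $89<x<105$, then $A=B=C=0$. If $x=89$, then $A+wC\ge0$ for all $w\in[89,105]$. If $x>89$, then $A+yC\le0$.
\end{lemma}

\begin{proof}
The first and last assertions are immediate. An interior value of $G$ is an average of the four corner values with positive weights, so it is minimal only if $G$ is constant. Likewise, if $x=89$, then $G$ is minimal along that entire edge.
\end{proof}

The next lemma is the standard monotonicity of subgradients (Rockafellar 1970, Section~24), applied to one information set at a time.

\begin{lemma}\label{exchange}
Let $(P,r)$ be a saddle point and $r'$ a best response to a point $P'$. If $\tilde r$ agrees at each information set with $r$ or with $r'$, then $G(P;\tilde r)\le G(P';\tilde r)$.
\end{lemma}

\begin{proof}
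Replacing entries of $r$ by those of $r'$ cannot raise $G$ at $P$ or lower it at $P'$. So $G(P;\tilde r)\le G(P;r)\le G(P';r)\le G(P';\tilde r)$.
\end{proof}

\section{Drawing on 5 with probability 9/11}

Put $c:=59488$, $K:=55616.4375$, $y_*:=z+384\theta/11$, and
$$
\la_0:=\frac{5772}{28075}\approx0.2056,\quad\la_-:=\frac{9588}{28075}\approx0.3415,\quad\la_+:=\frac{55716}{72995}\approx0.7633.
$$
The interval in Theorem~\ref{main} is $\la_-\le\la\le\la_+$, and $\la_0$ corresponds to $\theta=5772/33847$.

At $(z,z)$ Banker is always indifferent at $(S,S,6)$, $(S,N,6)$, and $(N,S,6)$. Consider his best response that stands at these three sets. It changes only when $\la$ passes a ratio $-e_{lj}(z)/e_{kj}(z)$, and its coefficients have the form
$$
A=\alpha-K\la,\qquad B=1781\mu-K+\beta\la,\qquad C=\gamma+\delta\la,
$$
where $-K=416(\kappa-183)+1781(\kappa-148)$ comes from $l=N,S$ in \eqref{A}. A change $\pm klj$ with $l$ a card adds $\pm\sigma_k\sigma_l(\omega_{lj},\omega_{kj},\eta_{lj},\eta_{kj})$ to $(\alpha,\beta,\gamma,\delta)$. If $k=S$, it also adds $\pm\sigma_l\eta_{lj}$ to $\mu$.

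At $\la=1$ the sums $Q_{lj}:=\sum_k\sigma_kr_{klj}$, $l\ne N$, are $Q_{83}=-1$, $Q_{66}=Q_{76}=-11$, $Q_{S6}=2$,
\begin{align*}
(Q_{04},\dots,Q_{94})&=-(9,7,6,1,0,0,0,6,9,10),\\
(Q_{05},\dots,Q_{95})&=-(13,13,12,11,9,7,6,9,11,13),
\end{align*}
and zero otherwise. So $\alpha=\sum\sigma_l\omega_{lj}Q_{lj}=21342$ and $\gamma=\sum\sigma_l\eta_{lj}Q_{lj}=171$. By symmetry $\beta=\alpha$, $\delta=\gamma$, and $\mu=0$. This is the last line of Table~\ref{lines}, and the other lines follow by undoing the listed changes. Define
$$
a:=A+zC,\qquad b:=B+zC,\qquad D:=A+y_*C.
$$

\begin{table}[p]
\caption{\label{lines}Best responses to $(z,z)$. Each line applies from its $\la$, where the listed change occurs, to the next. The last column is $D/100$, rounded, at the right endpoint for lines 1--11 and at the left endpoint for lines 12--34.}
\begin{center}\small
\begin{tabular}{rllrrrrrr}
\hline
line&$\la$&change&$\alpha$&$\beta$&$\mu$&$\gamma$&$\delta$&$D/100$\\\hline
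1&.2056&$+S04$&25952&$-41628$&14&$-184$&372&25\\
2&.2267&$+S84$&18542&$-26847$&7&$-93$&255&20\\
3&.2305&$+783$&18222&$-26277$&7&$-90$&250&11\\
4&.2580&$+714$&17492&$-25707$&7&$-83$&245&9\\
5&.2616&$+S85$&10082&$-24576$&0&8&258&35\\
6&.2712&$-275$&9512&$-23846$&0&13&253&33\\
7&.2733&$-974$&8942&$-23526$&0&18&252&31\\
8&.2804&$+504$&4742&$-21246$&0&54&248&20\\
9&.3091&$+584$&5312&$-20676$&0&47&247&17\\
10&.3100&$-576$&4742&$-20586$&0&52&248&17\\
11&.3108&$+404$&542&$-19306$&0&88&252&9\\\hline
12&.3415&$+S94$&4702&$-4525$&1&75&135&$-9$\\
13&.3427&$+484$&5272&$-4205$&1&68&136&$-11$\\
14&.3933&$+635$&4862&$-3635$&1&71&133&$-32$\\
15&.3970&$+S25$&14352&$-2504$&6&6&146&$-6$\\
16&.4117&$-874,-875,-876$&12642&$-4214$&6&21&167&$-2$\\
17&.4539&$-074$&10362&$-14$&6&41&131&$-35$\\
18&.4610&$-924$&10772&306&6&36&130&$-40$\\
19&.4657&$+594$&10452&876&6&37&129&$-45$\\
20&.4760&$+535$&10042&1196&6&40&128&$-50$\\
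21&.4974&$+604$&5842&3476&6&76&116&$-66$\\
22&.5163&$+494,-055$&4242&5076&6&81&121&$-81$\\
23&.5484&$+684,+685$&5382&6216&6&67&115&$-102$\\
24&.5741&$-375$&4812&6626&6&72&112&$-115$\\
25&.6065&$+S15$&18462&7757&13&$-19$&125&$-87$\\
26&.6066&$+304$&14262&7397&13&17&137&$-79$\\
27&.6247&$-955$&13942&6827&13&18&146&$-82$\\
28&.6248&$-065$&11662&8107&13&30&150&$-88$\\
29&.6308&$+S95$&4252&9238&4&147&163&$-20$\\
30&.6498&$-155$&3932&10288&4&148&156&$-33$\\
31&.6637&$+585$&4502&10608&4&141&155&$-41$\\
32&.6688&$+384$&5072&10518&4&134&158&$-43$\\
33&.6945&$-824$&5482&9948&4&129&165&$-48$\\
34&.7561&$-965$&4912&9378&4&132&174&$-63$\\\hline
35&.7633&$+S05$&21552&13902&0&184&226&\\
36&.7658&$-024$&23192&18102&0&164&190&\\
37&.7864&$-165$&22622&19152&0&167&183&\\
38&.8263&$+694$&22302&19722&0&168&180&\\
39&.8325&$+625$&21572&20292&0&173&177&\\
40&.99249&$-934$&21662&20612&0&170&176&\\
41&.99255&$-255$&21342&21342&0&171&171&\\\hline
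\end{tabular}
\end{center}
\end{table}

On every line $\alpha+z\gamma>0$ and $\delta>0$, so $a+c\la>0$. The table also gives
\begin{align}
\text{lines 1--34:}\quad&-55000<b<-14000,\quad|C|<270;\label{low}\\
\text{lines 35--41:}\quad&0<a<15500,\quad-10200<b<650,\quad300<C<360.\label{high}
\end{align}

\begin{proposition}\label{center}
In the simplified model, let $\la_0\le\la\le1$.

\emph{(a)} The three-person game has a Nash equilibrium with $p_1=p_2=9/11$. Banker follows Table~\ref{lines}, except that $r_{SN6}=(K-z\delta)/c$ and $r_{NS6}=(K-1781\mu-z\gamma)/c$.

\emph{(b)} The point $(z,z)$ belongs to a saddle point if and only if $\la_-\le\la\le\la_+$.

\emph{(c)} If $\la\le\la_+$, then $G^*(x,y)>G^*(z,z)$ at every other point with $x\ge z$. If also $\la>1676576/5260557\approx0.3187$, then $(z,z)$ is the Players' unique maximin strategy.
\end{proposition}

\begin{proof}
Drawing at $(S,N,6)$, $(N,S,6)$, and $(S,S,6)$ adds to $(a,b,C)$, respectively,
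$$
(c\la,0,0),\qquad(0,c,0),\qquad\big(12c\la/11,\ 12c/11,\ -1859(1+\la)\big).
$$

(a) The terms of \eqref{G} containing $\la$ are Player~1's loss, and the others are Player~2's. So both Players are indifferent if the coefficient of $\la$ in $a$ and the constant term of $b$ vanish. The stated probabilities achieve this, and they lie in $(0,1)$.

(b) The equations $A=B=C=0$ have the unique solution
$$
\rho=\frac{C}{1859(1+\la)},\qquad r_{SN6}=-\frac{D}{c\la},\qquad r_{NS6}=-\frac bc-\frac{12\rho}{11},
$$
where $C$, $D$, and $b$ are taken from the table. On each of lines 1--34,
$$
\frac{dD}{d\la}=-K+y_*\delta+\frac{384\,C}{11(1+\la)^2}<0.
$$
Hence $D>0$ on lines 1--11 and $D<0$ on lines 12--34. By \eqref{high}, $D>0$ on lines 35--41. Outside $[\la_-,\la_+]$ we would therefore need $r_{SN6}<0$. This includes the breakpoints there, where Banker can only mix two adjacent lines. On lines 12--34 we have $0<\rho<0.11$ and $0<-D<-a<c\la$. With \eqref{low}, all three probabilities lie in $(0,1)$.

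(c) Let Banker draw at $(S,N,6)$ if $x>z$, and at $(N,S,6)$ if $y>z$. For this best response to $(z,z)$, \eqref{low} and $|x-z|<13.1$ give
$$
G(x,y)-G(z,z)\ge a(x-z)+c\la(x-z)^++900|y-z|.
$$
This is positive for $(x,y)\ne(z,z)$ if $x\ge z$ or $a<0$. Finally, $a<0$ on lines 12--34 and on the stated part of line 11.
\end{proof}

\section{Nearly equal stakes}

\begin{proposition}\label{equal}
In the simplified model there is no saddle point for $\la_+<\la\le1$.
\end{proposition}

\begin{proof}
Let $(x,y,r)$ be one, and put $u:=z-x$ and $v:=z-y$. By Proposition~\ref{center}(b), $(u,v)\ne(0,0)$. Start from any best response to $(z,z)$ and copy any moves of $r$ into it. By Lemma~\ref{exchange}, the resulting coefficients satisfy
\begin{equation}\label{cut}
\tilde au+\tilde bv\ge\tilde Cuv.
\end{equation}

\textit{Step 1: Banker must stand at $(S,S,6)$.} Use the response from the proof of Proposition~\ref{center}(c). By \eqref{high} and \eqref{cut}, $u$ and $v$ are not both nonpositive, $u<0$ implies $|u|<v/60$, and $v<0$ implies $|v|<0.35u$. Hence $\la u(137-y)+v(137-x)>0$, as required.

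\textit{Step 2: $u<1.9$ and $v<1.4$.} We have $e_{66}(y)\le0.135+0.036v^+$ and, for $u\ge0$, $e_{S6}(x)\le-11u/48$. So Banker must stand at $(S,6,6)$ if $u>0.78+0.21v^+$. Similarly he must stand at $(6,S,6)$ if $v>0.59+0.16u^+$. On lines 35 and 36 he must stand at $(S,0,5)$ if $u\ge1.9$. With rounded coefficients, these changes add the following to $(a,b,C)$:
$$
\begin{array}{llll}
-S66:&(178.5-14599\la,&1361.5,&-39-143\la),\\
-6S6:&(1361.5\la,&178.5\la-14599,&-143-39\la),\\
-S05:&(-21949-5309\la,&1815-9833\la,&-52-52\la).
\end{array}
$$
Suppose that $u\ge1.9$ or $v\ge1.4$. Each of three cases contradicts \eqref{cut}.

If $v\ge1.3u$, then $v\ge1.4$. Copy $-6S6$ to get $0<\tilde a<16900$, $\tilde b<-13700$, and $0<\tilde C<190$.

If $v<1.3u$ and $u<1.9$, then $v\ge1.4$ and $u>1.076$. Copy $-S66$ and $-6S6$ to get $\tilde a<5600$, $\tilde b<-12400$, and $\tilde C>-64$.

If $v<1.3u$ and $u\ge1.9$, copy $-S66$, and on lines 35 and 36 also $-S05$. Then $\tilde a<0<\tilde C$. If $v<0$, copy $+NS6$ as well, making $\tilde b>\tilde Cu$. If $v\ge0$, use $\tilde b<0$ for $\la\le0.95$, and $\tilde a<-10000$, $\tilde b<2100$ for $\la>0.95$.

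\textit{Step 3: $A<0$ or $B<0$.} Now $x,y\in[100,103]$, so $A=B=0$ by Lemma~\ref{flat}. Compare $r$ with line 41. Even if $\la$ ranges over all of $[0.763,1.311]$, the only possible changes with $k$ and $l$ both cards that increase $A$ are
$$
+284,\quad-694,\quad+165,\quad+965,\quad+695,\quad+255,\quad-625.
$$
Together they add 3650. Exchanging the Players shows that changes with two cards add at most $3650\la$ to $B$.

If $y\ge z$, then $x<z$, and the only other changes that can increase $A$ are $-S66$ and $-S76$. Thus
$$
A\le21342-K\la+3650+4160+7410<0.
$$
If $y<z$, Steps 1 and 2 show that Banker must draw at $(S,7,6)$ and $(7,S,6)$. The only other changes that can increase $B$ are $-6S6$, $-S66$, and $-S05$. Thus
$$
B\le-K+(21342+3650+4160)\la+(5343+14599\la)+(7124-4524\la)<0.
$$
Either way we have a contradiction.
\end{proof}

\section{Unbalanced stakes}

Throughout this section $\la\le0.32$, $(x,y,r)$ is a saddle point, and $\tau:=e_{S6}(y)/\la$.

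\begin{lemma}\label{locate}
The number $\tau$ lies weakly between $0$ and $-e_{S6}(x)$. In particular, $-1\le\tau\le3$ and $89<y<105$. If $x=89$, then $\rho<0.59\la$.
\end{lemma}

\begin{proof}
Let $\tilde r$ agree with $r$ in column $(S,6)$ and with a best response to $(x,z)$ elsewhere. By Lemma~\ref{exchange} and \eqref{B}, $(y-z)W\le0$, where
$$
W:=\sum_km_k(x)\Big[\kappa+\sum_j\phi_j(t_{kj})+r_{kS6}(143-13t_{k6})\Big],\qquad t_{kj}:=\la e_{kj}(x).
$$
Here $\phi_j(t)$ is the sum of $\sigma_l(\eta_{lj}+t)$ over those $l$ with $t+e_{lj}(z)>0$, omitting $(l,j)=(S,6)$. In the range that occurs, the successive pieces are
$$
\begin{array}{ll}
\phi_3:&-63-t,\ \ -60;\\
\phi_4:&-112-8t,\ \ -117-7t,\ \ -110-6t,\ \ -74-2t,\ \ -81-t,\ \ -80;\\
\phi_5:&9-11t,\ \ 4-10t,\ \ 5-9t,\ \ 8-8t,\ \ 1-7t;\\
\phi_6:&0,\ \ t-5,\ \ 2t-8.
\end{array}
$$

Suppose that $y<z$ and $\rho=0$, so that $r_{kS6}=0$ unless $k=6,7$. We have $\phi_3\le-60$ and $\phi_6\le0$. Also $\phi_4\le-76$ for $k=4,5,S$ and $\phi_4\le-104$ otherwise. Finally, $\phi_5\le26$ for $k=0,1,2,9$, $\phi_5\le10$ for the other cards, and $\phi_5\le5$ for $S$. So the term $k=S$ is negative, the term $k=N$ is $-22334$, and the cards contribute at most $134x$. Then $W<0$, a contradiction. Thus $y<z$ forces $\rho>0$, and so $-e_{S6}(x)\le\tau<0$.

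Suppose that $y>z$, so that $r_{kS6}=1$ for $k=6,7,N$. The four functions are at least $-63-t$, $-117-7t$, $3-9t$, and $2t-8$, and
$$
\sum_km_k(x)\,(-e_{k3}-7e_{k4}-9e_{k5}+2e_{k6})(x)=-51905+780(x-89).
$$
Therefore $W\le0$ implies
$$
\sum_km_k(x)r_{kS6}(143-13t_{k6})\le122346+51905\la<139000.
$$
If $\rho=1$, the left side is at least $137(2197-11x)>142000$. So $\rho<1$ and $0<\tau\le-e_{S6}(x)$. If $x=89$ and $\rho>0$, then $\tau=3$, the cards $5,\dots,9$ draw, and the left side exceeds $143(861+624\rho)$. This gives $\rho<0.59\la$.
\end{proof}

The rest of the argument divides according to Banker's move at $(S,0,4)$. If $x\ge z$, then $\la<\la_0$ by Proposition~\ref{center} and $y\le z$ by Lemma~\ref{locate}, so he must stand there. If $x<z$, then $y\ge z$, and he must draw there when $\la\ge\la_0$.

\subsection{Banker must stand at $(S,0,4)$}

\begin{lemma}\label{small}
This case does not occur.
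\end{lemma}

\begin{proof}
Here $\la<\la_0$ and $101.4<y<103.96$. Moreover,
\begin{equation}\label{seven}
e_{7j}(y)\ge\tfrac37|e_{04}(y)|,\qquad\tfrac37e_{S4}(x)\ge\max(|e_{S6}(x)|,|e_{04}(x)|,|e_{94}(x)|),
\end{equation}
so Banker must draw at $(S,7,6)$ and throughout column $(7,4)$. Let $r^0_{lj}$ be the indicator of $e_{lj}(z)>0$. For a card $l$ we then have $r_{klj}=r^0_{lj}$ outside the seven columns $(8,3)$, $(1,4)$, $(3,5)$, $(4,5)$, $(7,5)$, $(6,6)$, $(7,6)$. Equation \eqref{A} becomes
\begin{equation}\label{columns}
\frac{A+wC}{\la}=w\Big(641.0625+\sum\Delta_{lj}(w)\Big)+416\Pi+m_S(w)(R(w)-10.6875),
\end{equation}
where the sum is over the seven columns and
\begin{gather*}
\Delta_{lj}(w):=\sum_k\sigma_k(r_{klj}-r^0_{lj})\big(\eta_{kj}+e_{lj}(w)/\la\big),\\
R(w):=\sum_k\sigma_kr_{kS6}\big(\eta_{k6}+e_{S6}(w)/\la\big),\qquad\Pi:=\kappa+\sum_{k,j}\sigma_k\eta_{kj}r_{kNj}.
\end{gather*}
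The term $416\Pi$ is at least $-27326$, with equality at $x=89$. It is at least $-22334$ if $x>97$, and at least $37154$ if $x>z$.

\textit{An estimate at $w=y_*$.} This choice removes $\rho$, because $e_{S6}(y_*)=11\la$. In each column put $t:=e_{lj}(y)/\la$ and $t_*:=e_{lj}(y_*)/\la$. Signal $k$ draws if $e_{kj}(x)>-t$ and stands if $e_{kj}(x)<-t$. We have
$$
t_*=t-\epsilon\,\omega_{lj},\qquad\epsilon=\frac{384(11-\tau)}{(1123+137\la\tau)(1123+1507\la)}\in\Big[\frac1{570},\frac1{270}\Big].
$$
\begin{itemize}
\item Column $(8,3)$ has $t_*\le0.2$ and $\Delta=-60-\sum\sigma_k(1-r_{k83})(\eta_{k3}+t_*)$. If nothing draws, $\Delta=0$. Otherwise $t_*>-9$, and $S$ contributes nonnegatively. If $1,\dots,6$ all draw, then $\Delta\ge-60-50-1.2$. If not, then $t_*\le-1.2$, card 7 stands, and $\Delta\ge-60-54.2+6.2$. So $\Delta\ge-112$.
\item Column $(1,4)$ has $t_*\le1.2$, and signals begin to draw in the order $S,5,4,6,3$, then the rest. The worst case is $t_*=1.2$, where the partial sums over cards are nonnegative. So $\Delta\ge-13(10.2)>-133$.
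\item In column $(3,5)$ only $S$ can draw, and $\Delta\ge0$.
\item Column $(6,6)$ has $t_*\ge-0.2$. If $r_{S66}=1$, each standing card contributes at least $\min(0,\sigma_k\omega_{k6}/89)$, so $\Delta\ge-30$. Otherwise $t\le3$, and in $\Delta=-80+\sum\sigma_kr_{k66}(\eta_{k6}+t_*)$ only $5,\dots,9$ can contribute negatively. They give at least $-16.8$ if 9 stands, and at least $-18$ if not, since then $t_*\ge1.4$. So $\Delta\ge-98$.
\item Column $(7,6)$ has $t_*\le t-1$. If 0 stands, then $t_*\le4.58$; card 0 contributes more than 25 and the others more than $-28$. Otherwise only $1,2,3$ contribute negatively, with $t_*\le5.8$, and $t_*\le4.21$ unless 3 draws. So $\Delta\ge-18$.
\item Columns $(4,5)$ and $(7,5)$ have $t_*\le t+d$, with $d=1/3$ and $d=-1$ respectively. Only $0,1,2,3$ can contribute negatively. If $t\ge1.95$, then 3 draws and $\Delta\ge\min\{-3-5(4.8+d),\,-8-6(3.21+d)\}$. If $t<1.95$, then $0,1,2,9$ stand and $\Delta\ge\min\{1-7(1.95+d),\,-2-8(1.61+d)\}$. So $\Delta_{75}\ge-22$ and $\Delta_{45}\ge-30$, and $\Delta_{45}\ge-18$ if $t<1.95$.
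\end{itemize}
If $\la<0.07$, then $\Delta_{75}=\Delta_{76}=0$. If $\la\ge0.07$, then $y_*>104.3$, and $t<1.95$ in column $(4,5)$. The first parenthesis in \eqref{columns} is thus at least 268 or 240, respectively, and the first term is at least 25000.

\textit{The case $x>z$.} Passing from $w=y_*$ to $w=y$ changes that parenthesis by at most $13\sum|\omega_{lj}|/270<145$. Also $R(y)\ge-10$. So $(A+yC)/\la>37154-463\cdot21>0$, contrary to Lemma~\ref{flat}.

\textit{The case $89<x\le z$.} Now $A=C=0$. All terms of $R(y_*)$ are nonnegative, and cards 6 and 7 give 14. If $x>97$, then \eqref{columns} is positive at $y_*$, a contradiction. If $x\le97$ and $\rho=0$, then \eqref{A} gives
$$
A<-2\cdot14599+13(320+730+410+90+320)<0.
$$
If $x\le97$ and $\rho>0$, then card 8 also draws in column $(S,6)$. So $R(y_*)\ge18$, and \eqref{columns} is at least $25000-27326+376\cdot7.3>0$.

\textit{The case $x=89$.} Now $\la<0.184$. Take $w=89$ and put $E_{lj}:=89\la\Delta_{lj}(89)$. Adding the terms of each column in the order of $e_{kj}(89)$ gives
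\begin{gather*}
E_{83}\le689-6586\la,\qquad E_{14}\le1391-10413\la,\qquad E_{66}\le689,\\
E_{45}\le9+1780\la,\qquad E_{35},E_{75},E_{76}\le0.
\end{gather*}
For the first three bounds we use that $S$ draws in columns $(8,3)$ and $(1,4)$ if $\la>0.022$, and stands in column $(6,6)$ if $\la>0.045$. If only the cards 6 and 7 draw in column $(S,6)$, it follows that
$$
A+89C\le18068\la-3744+\sum E_{lj}\le-966+2849\la<0.
$$
Further cards in that column lower $A+89C$. If $\rho>0$, then $5,8,9,S$ together add $-5616-10608\la+\rho(24336+89232\la)$, which is negative since $\rho<0.59\la$. This contradicts Lemma~\ref{flat}.
\end{proof}

\subsection{Banker may draw at $(S,0,4)$}

We now have $x<z\le y$ and $\la e_{S4}(x)\ge|e_{04}(y)|$. Since $e_{S4}\le7$ and $\tau\le3$,
$$
\la\ge\max(|e_{04}(y)|/7,\ e_{S6}(y)/3)>0.16.
$$
Put $H:=A+100C$ and $J:=B+100C$. As a reference strategy take line 1 of Table~\ref{lines} with the changes $-S35$, $+783$, $-983$. It has
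$$
A=20622-K\la,\qquad H=6122-21316.4375\la,\qquad J=-50525.4375-6839\la.
$$
Table~\ref{changes} lists every way in which $r$ can differ from it. To check the list, compare endpoint values of the $e_{kj}$ for $x\le95.4$, and for $x\ge95.4$, where $y<104$ by Lemma~\ref{locate}. Use also $|e_{lj}(y)|/\la\le e_{S4}(x)|e_{lj}(y)/e_{04}(y)|$. This is at most $0.74$ in columns $(8,3)$ and $(6,6)$, $0.82$ in $(1,4)$, $1$ in $(4,5)$, and $0.454\,e_{S4}(x)$ in $(7,j)$. (For the set $(4,7,6)$, treat $x\le97$ and $x\ge97$ separately.) Let $q$ and $s$ be the probabilities of the changes $-S04$ and $-S66$.

\begin{table}[htb]
\caption{\label{changes}Possible changes from the reference strategy, and their effects by \eqref{A} and \eqref{B}.}
\begin{center}\footnotesize\tabcolsep=1.3mm
\begin{tabular}{lrrr}
\hline
change&$A$&$H$&$J$\\\hline
$-S04$&$-54600$&$-7800+46800\la$&$-17316-12324\la$\\
$-S66$&4160&$260-14300\la$&$1443+299\la$\\
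$-S76$&7410&$910-14300\la$&$2405+299\la$\\
$+S35$&5330&$1430+1300\la$&$1443+2431\la$\\
$+S84$&$-7410$&$1690-11700\la$&$-3367+3081\la$\\
$+S85$&$-7410$&$1690+1300\la$&$-3367+2431\la$\\
$+S94$&4160&$2860-11700\la$&$481+3081\la$\\
$-783$&320&$20+500\la$&$-300-70\la$\\
$+983$&$-320$&$-20+1100\la$&$300+50\la$\\
$-214$&730&$30-500\la$&$-700-90\la$\\
$+714$&$-730$&$-30-500\la$&$700+70\la$\\
$+k04$ $(k=4,5,6)$&$-4200$&$-600+400\la\eta_{k4}$&$>3600$\\
$+k84$ $(k=4,5)$&570&$-130+100\la\eta_{k4}$&$>-700$\\
$+635$&$-410$&$-110-300\la$&$300+270\la$\\
$+845$&$-90$&$10-700\la$&$100-130\la$\\
$+866$&320&$20-700\la$&$-300-130\la$\\
$+975,+976$ (each)&570&$70-900\la$&$-500-330\la$\\
$-074,-974,-275,-375,-576$&$-570\sigma_k$&$-\sigma_k(70+100\la\eta_{kj})$&$>500\sigma_k$\\
$+kS6$ $(k=5,8,9)$&$-14599+1781\la\eta_{k6}$&$-299+481\la\eta_{k6}$&$>14300$\\
$+SS6$&$189787+254683\la$&$3887+68783\la$&$68783+3887\la$\\
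$+NS6$&0&0&59488\\
$+N14$&0&0&2912\\
$-9N3$&$-4576\la$&$-4576\la$&0\\
$-4N5$&$-416\la$&$-416\la$&0\\\hline
\end{tabular}
\end{center}
\end{table}

\begin{lemma}\label{pin}
We have $x>95.4$, $y=z$, and $A=H=J=0$.
\end{lemma}

\begin{proof}
Suppose that $x\le95.4$. Then $-S66$ and $-9N3$ are forced. Apart from $+SS6$, only two possible changes raise $H$: $-S04$, which needs $\la<\la_0$, and $+S35$, which needs $\la>0.206$. Before column $(S,6)$ is counted, $H$ is therefore at most
$$
\max(6382-40192\la,\ -1418+6608\la)\quad\text{if }\la\le0.206,
$$
and at most $7812-38892\la$ otherwise. These bounds are negative, while $H\ge0$ by Lemma~\ref{flat}. So $\rho>0$, which forces $+8S6$.

If $x=89$, then $+5S6$ and $+9S6$ are forced too, and column $(S,6)$ adds at most $-897-8177\la+0.59\la(3887+68783\la)$. This is negative for $\la\le0.23$, and for larger $\la$ it gives $H\le6915-31788\la<0$. Hence $x>89$ and $A=H=J=0$.

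Now suppose that $y>z$, so that $+NS6$ is forced. First let $q=0$. The change $+k84$ forces $+k04$, and $+S85$ forces $+S35$. Adding all negative effects, with these pairings, gives $J\ge1371+154\la>0$, a contradiction.

Next let $q>0$. Banker is then indifferent at $(S,0,4)$, and $\la<\la_0$. This excludes $+S84$, $+S85$, $+S94$, $+k04$, and $+k84$. It also excludes $-S76$, because the first inequality of \eqref{seven} holds strictly for all $y<105$. Consider $Z:=J+3H/4-A/3$. The remaining changes that lower $Z$ are
$$
-S04,\ -S66,\ -783,\ -214,\ +975,\ +976,\ -9N3,\ +866,\ -4N5.
$$
Making all of them leaves $Z\ge-1014+3157\la$. If $x\le95.4$, the forced change $+8S6$ adds more than 18000. If $x>95.4$, the last two are impossible and $Z\ge-623+3985\la$. In both cases $Z>0$, a contradiction.

Thus $y=z$. Then $\rho=0$, and so $x>95.4$ by the first paragraph.
\end{proof}

\begin{proposition}\label{two}
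In the simplified model with $\la\le0.32$, a saddle point exists exactly at the two isolated values of $\theta$ in Theorem~\ref{main}.
\end{proposition}

\begin{proof}
By Lemmas~\ref{small} and \ref{pin}, a saddle point has $95.4<x<z=y$ and $A=H=0$.

\textit{Case 1: Banker is indifferent at $(S,0,4)$.} He is also indifferent at $(S,6,6)$ exactly when $p_1=1636/2419$, that is, $x=x_1\approx99.82$ and $\la=5621/28075$. If $x>x_1$, no possible change lowers $H$, so $H>0$. If $x<x_1$, then $s=1$ and $0.192<\la<0.2003$. Besides $-S66$, only $-214$, $+975$, $+976$ can raise $A$, so $A=0$ gives $q<0.3$. Only $-S04$ can raise $H$, so $H\le4042-21576\la<0$. Hence $x=x_1$ and $\theta=5621/33696$.

\textit{Case 2: Banker must draw at $(S,0,4)$ and must stand at $(5,0,4)$ and $(S,8,5)$.} Then $\la<0.2804$. Besides $+S84$, only $+983$, $+714$, $-275$, $-974$, and $-9N3$ can lower $A$, and the last of these forces $s=1$. Thus
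$$
A\ge18432-K\la+2800s+5330r_{S35}-7410r_{S84}.
$$
This is positive if $r_{S84}=0$ or $r_{S35}=1$. Otherwise $0.211<\la<0.232$ and $x<98.6$, so $s=1$, and it is positive again. This case is impossible.

\textit{Case 3: Banker must draw at $(S,0,4)$ and may draw at $(5,0,4)$ or $(S,8,5)$.} Then $\la>0.2582$. So $+S35$, $+S84$, $+714$ are forced, and $-783$, $-214$, $+975$, $+976$ are impossible. If $s=1$, then $H\le11142-44116\la<0$. So $s<1$, which gives $x>100.35$ and forces $+983$. With the four forced changes alone,
$$
A=17492-K\la,\qquad H=9192-31116.4375\la.
$$
If $r_{504}=1$, then $\la>0.2745$. Only $-S66$ and $+k84$ can raise $A+H$, so $A+H\le23264-87132\la<0$. Thus $r_{504}<1$ and $\la<0.2804$, and the only further changes are $-S66$, $-275$, $-974$, $+504$, $+S85$. If $s=0$, then $H-A/6\ge6426-22848\la>0$. So $0<s<1$, and Banker is indifferent at $(S,6,6)$.

This indifference gives $x<100.51$ and $12\la e_{S5}(x)=65\la-1057/1123$. If he could draw at $(S,8,5)$, we would have $\la>0.276$, which forces $r_{504}=1$. So he is indifferent at $(5,0,4)$. With $T:=1123\la$, the two indifferences read
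$$
T(570-x)=1443x,\qquad T(1123-11x)=151(137-x).
$$
Eliminating $x$ gives $5147T^2-1685872T+29851341=0$. Only the larger root is in range. It gives $\la\approx0.274943$, $x\approx100.467$, and the last value of $\theta$ in Theorem~\ref{main}.

\textit{Existence.} At the point found in Case 1 the reference strategy is a best response. Solving the linear equations $A=H=J=0$ gives drawing probabilities of approximately $0.761$, $0.144$, $0.930$ at the indifferent sets $(S,0,4)$, $(S,6,6)$, $(N,S,6)$. At the point found in Case 3, a best response is obtained by making the four forced changes, $-275$, and $-974$. The same equations give approximately $0.287$, $0.965$, $0.831$ at $(5,0,4)$, $(S,6,6)$, $(N,S,6)$. All six numbers lie in $(0,1)$, so Lemma~\ref{flat} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Use Proposition~\ref{two} for $\la\le0.32$, parts (b) and (c) of Proposition~\ref{center} for $0.32<\la\le\la_+$, and Proposition~\ref{equal} for $\la>\la_+$.
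\end{proof}

\section{Summary}

In the simplified model of \textit{baccara banque} with $0<\theta\le1/2$, an independent cooperative equilibrium requires Banker to make three coefficients of a bilinear function vanish while playing a best response. When both Players draw on 5 with probability $9/11$, he has three indifferent information sets with which to do so, and the required probabilities are admissible on one interval of $\theta$. He can do so at exactly two other points. This proves the criterion of Ethier and Lee without computing the lower or upper value. For those values, and for the strategies not covered by Propositions~\ref{center} and \ref{two}, their tables are still needed.

\begin{thebibliography}{9}
\bibitem{DL} Downton, F. and Lockwood, C. (1976). Computer studies of baccarat, II: Baccarat-banque. \textit{J. Roy. Statist. Soc. Ser. A} \textbf{139}, 356--364.
\bibitem{EG} Ethier, S. N. and G\'amez, C. (2013). A game-theoretic analysis of \textit{baccara chemin de fer}. arXiv:1305.5468.
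\bibitem{EL} Ethier, S. N. and Lee, J. (2014). On the three-person game \textit{baccara banque}. arXiv:1410.7052.
\bibitem{F} Foster, F. G. (1964). A computer technique for game-theoretic problems I: Chemin-de-fer analyzed. \textit{Comput. J.} \textbf{7}, 124--130.
\bibitem{KS} Kemeny, J. G. and Snell, J. L. (1957). Game-theoretic solution of baccarat. \textit{Amer. Math. Monthly} \textbf{64}, 465--469.
\bibitem{R} Rockafellar, R. T. (1970). \textit{Convex Analysis}. Princeton University Press.
\bibitem{SK} von Stengel, B. and Koller, D. (1997). Team-maxmin equilibria. \textit{Games Econom. Behav.} \textbf{21}, 309--321.
\end{thebibliography}

\end{document}
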